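# Approximation of 0−1 Hyperbolic Programs with Distance Decay in the Plane and in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $0-1$ hyperbolic programs with arbitrarily many ratios, in which ratios and variables are attached to points of $\mathbb R^d$. Numerators and denominators are nonnegative combinations of potentials that decay at most polynomially with distance. The numbers of site attributes and of linear constraints are fixed, and the constraint coefficients are written in unary. In the plane we give a deterministic polynomial-time approximation scheme, provided that the number of distinct decay functions is bounded or the spread of the points is polynomial. The scheme covers weighted $p$-choice facility location with gravity utilities. For $d\geqslant3$ it takes time $\exp(O(\log^{d-1}N))$ on inputs of length $N$. Under the Exponential Time Hypothesis, the exponent $d-1$ is optimal for the class in which each ratio has its own decay functions and the decay exponent may be any constant. In three dimensions this class has no polynomial-time constant-factor approximation.

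**Key words:** Fractional programming, Approximation schemes, Facility location

## 1. Introduction

A $0-1$ hyperbolic program has the form

$$(H)\qquad \max\Big\{\sum_{i=1}^m \frac{a_{i0}+a_i^Tx}{b_{i0}+b_i^Tx}\ \Big|\ Dx\leqslant c,\ x\in\{0,1\}^n\Big\},$$

with denominators that are positive on the feasible set. Tawarmalani, Ahmed and Sahinidis [22] gave convex reformulations of (H) and a branch and bound algorithm. Their motivating application was $p$-choice facility location. There, each ratio is the weighted market share obtained at one demand point, and the utility of a site falls with its distance [13, 19]. They solved a city instance with 100 ratios and 58 variables. Later exact methods are surveyed in [4], and stronger relaxations appear in [10].

Polynomial-time guarantees are known only in limited settings. With nonnegative coefficients, (H) is NP-hard for two ratios [21]. It has approximation schemes when $m$ is fixed [6, 18], but their running time is exponential in $m$. For general $m$, no ratio $m^{1-\delta}$ is achievable under standard complexity assumptions [6].

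For location models with many ratios, the guarantees known to us rest on submodularity. The greedy algorithm achieves $1-1/e$ when all sites have equal weight and compete with an outside option [2], also with heterogeneous distance decay [11]. Han, Gómez and Prokopyev [9] obtain this factor for $p$-choice instances that can be made monotone. Their explicit sufficient condition requires the utilities of each customer to lie within a factor of two of one another. Without a cardinality constraint, revenue-ordered solutions lose a factor logarithmic in the range of the weights [3]. None of these bounds exploits the fact that the coefficients come from a map.

In this paper we show that the geometry removes the exponential dependence on $m$, and that it does so completely only in the plane. We consider programs with nonnegative data, a fixed number of site attributes, a fixed number of constraints with unary coefficients, and decay of bounded exponent. Let $N$ be the input length and $\Delta$ the spread of the points.

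- For fixed $\varepsilon$, a $(1-\varepsilon)$-optimal solution can be found in time $(N\Delta)^{O(1)}\exp(O(\log^{d-1}m))$. The dependence on $\Delta$ disappears if the number of distinct decay functions is bounded (Theorem 5.3). In particular, planar $p$-choice location with gravity utilities of fixed exponent has a polynomial-time approximation scheme, for arbitrary demands, weights and attractiveness values (Corollary 7.1).
- Assume the Exponential Time Hypothesis (ETH), and let $d\geqslant3$ and $\gamma\in(0,1)$. For a sufficiently large constant decay exponent, even the ratio $\log N$ cannot be achieved in time $\exp(O(\log^{d-1-\gamma}N))$, although $\Delta$ is polynomial (Theorem 6.4). The hard instances use customer-specific decay functions and sites that choose between two formats. They are not $p$-choice instances.

The algorithm summarizes groups of sites as in the fast multipole method [8], and optimizes over the summaries by geometric dynamic programming [1, 12]. The objective is not monotone, so interactions across the boundary of a cell cannot be ignored: the optimizer would exploit the omission. We keep every interaction and discard a small share of the customers instead. This uses padding at all scales, in the spirit of Mendel and Naor [17], and iterative reweighting [23]. The main step is a rounding of the summaries that costs a constant number of bits per boundary cell and does not accumulate error over scales. The lower bound combines grid wiring, as in [5, 16], with gap amplification by self-substitution, as in [15].

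Section 2 defines the class of programs. Sections 3 and 4 construct the partitions and the summaries, and Section 5 gives the algorithm. The lower bounds are proved in Section 6. Section 7 returns to facility location.

## 2. Hyperbolic Programs with Distance Decay

DEFINITION 2.1. A *decay function with exponent $\beta$* is a nonincreasing function $K:[0,\infty)\to(0,\infty)$ that is constant on $[0,1]$ and satisfies
$$K(s)\leqslant\sigma^\beta K(\sigma s)\qquad\text{for all } s\geqslant0,\ \sigma\geqslant1.$$

Examples are $\max\{1,s\}^{-\alpha}$ for $0\leqslant\alpha\leqslant\beta$, and positive combinations of such functions.

DEFINITION 2.2. Let customers $i=1,\dots,m$ and sites $j=1,\dots,n$ be located at rational points $u_i,v_j\in[0,\Delta]^d$. For each attribute $h=1,\dots,r$, site $j$ has *masses* $\mu_{jh}(0),\mu_{jh}(1)\geqslant0$, and customer $i$ has a decay function $K_{ih}$ with exponent $\beta$. The *potentials* are
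$$\Phi_{ih}(x)=\sum_{j=1}^n\mu_{jh}(x_j)\,K_{ih}(|u_i-v_j|),$$
where $|\cdot|$ is the Euclidean norm. A *hyperbolic program with distance decay* is
$$(DH)\qquad\begin{aligned}\max\ &F(x)=\sum_{i=1}^m g_i(x),\qquad g_i(x)=\frac{a_{i0}+\sum_h a_{ih}\Phi_{ih}(x)}{b_{i0}+\sum_h b_{ih}\Phi_{ih}(x)}\\ \text{s.t. }&Dx\leqslant c,\quad x\in\{0,1\}^n.\end{aligned}$$
Here all $a_{ih},b_{ih}\geqslant0$ for $0\leqslant h\leqslant r$, $D\in\mathbb Z^{k\times n}$, and the denominators are positive on the feasible set.

The potentials are affine on $\{0,1\}^n$, so (DH) is a case of (H). If $\mu_{jh}(0)=0$ for all $h$, then $x_j$ opens or closes site $j$. In general, $x_j$ selects one of two formats. We call $\Delta$ the *spread*. It is measured in units of the distance below which the decay functions are constant.

The numerical data are rational, and $D$ is written in unary. The input length is $N$. We assume that a decay function can be evaluated at a rational $s$, within a factor $1+\eta$, in time polynomial in $N$, $1/\eta$ and the length of $s$. We also take $m,\Delta\geqslant2$ and $\log\Delta\leqslant N$.

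In Sections 3–5, the parameters $d\geqslant2$, $r$, $k$, $\beta$ and a rational $\eta\in(0,1/15)$ are fixed. Constants in $O(\cdot)$ may depend on them.

## 3. Partitions of the Domain

Let $L_0$ be the least power of two exceeding $\Delta$, and put $L_t=2^{-t}L_0$. A *hierarchy* is a nested sequence of partitions of $[0,L_0)^d$ into half-open boxes, called *cells*, with levels $t=0,\dots,T$. Level 0 consists of the cube itself. Every side of a cell of level $t$ has length in $[L_t/4,L_t]$, and every cell has at most $3^d$ children. Only cells containing a customer or a site are stored and used. Put
$$\kappa=\lceil 8d(1+\log_2m)/\eta\rceil .$$

LEMMA 3.1. *Given nonnegative weights on the customers, one can compute a hierarchy and a set $I$ of retained customers, in time polynomial in $N$, $T$ and the length of the weights, such that:*

*(a) the customers outside $I$ carry at most a fraction $\eta$ of the weight;*

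*(b) if $i\in I$ and a point $v$ of the cube lies in a different cell of level $t$ than $u_i$, then $|u_i-v|\geqslant L_t/(144\kappa)$.*

*Proof.* We build nested partitions of each coordinate axis and take their products. Consider an interval of level $t$, with length $s\in[L_t/4,L_t]$. If $s\leqslant L_t/2$, it passes unchanged to level $t+1$. Otherwise we cut it twice, once in each of the two windows of length $s/12$ centered at offsets $s/3$ and $2s/3$. The three pieces have lengths in $[s/4,5s/12]\subseteq[L_{t+1}/4,L_{t+1}]$.

To place the cuts, take a median of the coordinates of the customers in the interval, or any point if there are none. Divide each window into thirds. One of the two outer thirds is at distance at least $s/72$ from the median; call it the *band* of the window. Divide the band into $\kappa$ equal strips and choose a strip of least customer weight. Cut at its midpoint and discard the customers in that strip. Every other customer is at distance at least $s/(72\kappa)\geqslant L_t/(144\kappa)$ from the cut. This proves (b).

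Suppose a customer lies in a band at level $t$. At least half of the customers of its interval are then at distance at least $L_t/144>L_{t+8}$ from it along this axis. Its interval at level $t+8$ therefore holds at most half as many customers. Hence a customer lies in at most $8(1+\log_2m)$ bands per axis. Each band loses at most a fraction $1/\kappa$ of its weight, which proves (a).

Only intervals containing the coordinate of a customer or a site need to be subdivided. Each level adds $O(\log\kappa)$ bits to the endpoints. □

LEMMA 3.2. *In time polynomial in $N$ and $T$, one can compute $J=\lceil(\log_2m)/\eta\rceil$ hierarchies with retained sets satisfying Lemma 3.1(b), with the following property. For any $g_1,\dots,g_m\geqslant0$, one of the retained sets $I$ has $\sum_{i\in I}g_i\geqslant(1-3\eta)\sum_ig_i$.*

*Proof.* Start with unit weights and apply Lemma 3.1 $J$ times. After each round, double the weights of the discarded customers. The final total weight is at most $m(1+\eta)^J\leqslant2^{3\eta J}$. So each customer is discarded at most $3\eta J$ times, and the claim follows by averaging. □

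## 4. Bounds on the Potentials

Fix an integer $\lambda\geqslant4\sqrt d$ such that $\sigma=1+4\sqrt d/\lambda$ satisfies $\sigma^\beta\leqslant1+\eta$. Put $\rho_t=\lambda L_t$, and let $T$ be the least $t\geqslant0$ with $\rho_{t+1}\leqslant1$. Then $T=O(\log\Delta)$. A cell of level $t$ has diameter at most $\sqrt d\,L_t\leqslant\rho_t/4$.

Two cells $Q,R$ of level $t$ are *neighbors* if $\operatorname{dist}(Q,R)<\rho_t$. This includes $Q=R$. The parents of neighbors are neighbors. By comparing volumes, a cell has at most $\nu=(8\lambda+12)^d$ neighbors.

In this section we fix a hierarchy, a vector $x$ and one attribute. We omit the attribute index and write $\mu_j=\mu_j(x_j)$.

### 4.1. LABELS

For $\zeta>0$ and $s>0$, let $\lceil s\rceil_\zeta$ be the least integer power of $1+\zeta$ that is at least $s$. Put $\lceil0\rceil_\zeta=0$. We take $\zeta=\eta/(2(n+T+1))$.

Let $M(Q)=\sum_{v_j\in Q}\mu_j$. We define a rounded mass $\hat M(Q)$ from the bottom up. At level $T$, add the masses of the sites in $Q$ in a fixed order, applying $\lceil\cdot\rceil_\zeta$ after each addition. At the other levels,
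$$\hat M(Q)=\Big\lceil\sum_{R\text{ child of }Q}\hat M(R)\Big\rceil_\zeta.\tag{1}$$
Then $M(Q)\leqslant\hat M(Q)\leqslant(1+\eta)M(Q)$, and the rounded mass of a cell is at most that of its parent.

Fix a positive integer $\tau$ such that $\theta=(1+\eta)^{-\tau}\leqslant\eta/(2\nu4^\beta)$. Write $Q^{(e)}$ for the ancestor of $Q$ that is $e$ levels above it. The *label* of the root is $\lceil\hat M(\text{root})\rceil_\eta$. The other labels are defined from the top down:
$$z(Q)=\max\big\{\lceil\hat M(Q)\rceil_\eta,\ \theta\,z(Q^{(1)})\big\}.\tag{2}$$

LEMMA 4.1. *Given the label of its parent, the label of a cell takes one of at most $\tau+1$ values that do not otherwise depend on $x$. For a cell $Q$ of level $t$,*
$$M(Q)\leqslant z(Q)\leqslant(1+\eta)^2\sum_{e=0}^t\theta^eM(Q^{(e)}).\tag{3}$$

*Proof.* Every label is zero or a power of $1+\eta$. We have $\lceil\hat M(Q)\rceil_\eta\leqslant\lceil\hat M(Q^{(1)})\rceil_\eta\leqslant z(Q^{(1)})$. Hence $\theta z(Q^{(1)})\leqslant z(Q)\leqslant z(Q^{(1)})$, which gives the first claim. Unrolling (2) gives $z(Q)=\max_e\theta^e\lceil\hat M(Q^{(e)})\rceil_\eta$, and (3) follows. □

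A label may exceed the mass of its cell by an unbounded factor. We show next that potentials computed from labels are nevertheless accurate.

### 4.2. ESTIMATES

Let $K$ be a decay function. Evaluate $K$ from above at a sufficiently fine geometric sequence of radii starting at 1, and take running minima. In polynomial time this gives a nonincreasing rational step function $\hat K$, constant on $[0,1]$, with $K\leqslant\hat K\leqslant(1+\eta)K$ on $[0,\rho_0]$. All distances in the cube lie in this interval. Cut $\hat K$ into the slices
$$\hat K_t(s)=\max\big\{0,\ \hat K(\max\{s,\rho_{t+1}\})-\hat K(\rho_t)\big\},\qquad t=0,\dots,T.$$
The slice $\hat K_t$ is nonincreasing, is constant on $[0,\rho_{t+1}]$, and vanishes for $s\geqslant\rho_t$. Since $\rho_{T+1}\leqslant1$, telescoping gives
$$\hat K(\rho_0)+\sum_{t=0}^T\hat K_t(s)=\hat K(s).\tag{4}$$

For a cell $Q$ of level $t$, put
$$\psi(Q)=\sum_{R\text{ neighbor of }Q}\hat K_t(\operatorname{dist}(Q,R))\,z(R).$$
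For a customer at $u$, with cells $Q_0\supseteq\dots\supseteq Q_T$, define
$$\Psi=\hat K(\rho_0)\,z(Q_0)+\sum_{t=0}^T\psi(Q_t).\tag{5}$$

THEOREM 4.2. *Let $\Phi=\sum_j\mu_jK(|u-v_j|)$. Then $\Phi\leqslant\Psi\leqslant(1+\eta)^5\Phi$.*

*Proof.* Write $s_j=|u-v_j|$. The sum defining $\psi(Q_t)$ may be extended to all cells of level $t$, since the added terms vanish. If $v_j\in R$, then $\operatorname{dist}(Q_t,R)\leqslant s_j$. Together with $z(R)\geqslant M(R)$ and (4), this gives $\Psi\geqslant\sum_j\mu_j\hat K(s_j)\geqslant\Phi$.

For the upper bound, substitute (3) into (5). We get $\Psi\leqslant(1+\eta)^2\sum_{e\geqslant0}\theta^eE_e$, where
$$E_e=\sum_{t=e}^T\ \sum_{R\text{ neighbor of }Q_t}\hat K_t(\operatorname{dist}(Q_t,R))\,M(R^{(e)}),$$
and $E_0$ also includes the term $\hat K(\rho_0)M(Q_0)$.

Let $e=0$ and $v_j\in R$. Then
$$s_j\leqslant\operatorname{dist}(Q_t,R)+2\sqrt d\,L_t\leqslant\sigma\max\{\operatorname{dist}(Q_t,R),\rho_{t+1}\}.$$
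Hence $\hat K_t(\operatorname{dist}(Q_t,R))\leqslant\hat K_t(s_j/\sigma)$. By (4) and Definition 2.1,
$$E_0\leqslant\sum_j\mu_j\hat K(s_j/\sigma)\leqslant(1+\eta)\sigma^\beta\Phi\leqslant(1+\eta)^2\Phi.$$

Let $e\geqslant1$, let $R$ be a neighbor of $Q_t$, and let $v_j\in R^{(e)}$. Then
$$s_j\leqslant\rho_t/4+\rho_t+2^e\rho_t/4\leqslant2^e\rho_t.$$
So $2^{-e-1}s_j\leqslant\rho_{t+1}$, and $\hat K_t$ attains its maximum at $2^{-e-1}s_j$. For fixed $t$, site $j$ is counted at most $\nu$ times. Therefore
$$E_e\leqslant\nu\sum_j\mu_j\sum_t\hat K_t(2^{-e-1}s_j)\leqslant\nu(1+\eta)2^{(e+1)\beta}\Phi.$$
By the choice of $\theta$, we obtain $\sum_{e\geqslant1}\theta^eE_e\leqslant2\nu\theta4^\beta(1+\eta)\Phi\leqslant\eta(1+\eta)\Phi$. Finally, $(1+\eta)^2+\eta(1+\eta)\leqslant(1+\eta)^3$. □

The sum (5) can also be accumulated from the top down, by
$$f(Q_0)=\big\lceil\hat K(\rho_0)z(Q_0)+\psi(Q_0)\big\rceil_\zeta,\qquad f(Q)=\big\lceil f(Q^{(1)})+\psi(Q)\big\rceil_\zeta.\tag{6}$$
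This involves $T+1$ roundings, so $\Phi\leqslant f(Q_T)\leqslant(1+\eta)^6\Phi$.

## 5. A Dynamic Programming Algorithm

We treat two cases together.

- In *Case A*, the decay functions are arbitrary. We estimate $\Phi_{ih}$ by (5).
- In *Case B*, the number of distinct decay functions is bounded by a constant. We estimate $\Phi_{ih}$ by (6), with one component of $f$ for each pair of an attribute and a decay function.

Let $\hat g_i(x)$ be $g_i(x)$ with the potentials replaced by their estimates. If its denominator vanishes, which happens only for infeasible $x$, put $\hat g_i(x)=0$. All coefficients are nonnegative, so every feasible $x$ satisfies
$$(1+\eta)^{-6}g_i(x)\leqslant\hat g_i(x)\leqslant(1+\eta)^6g_i(x).\tag{7}$$
For a hierarchy with retained set $I$, consider
$$(\widehat{DH})\qquad\max\Big\{\sum_{i\in I}\hat g_i(x)\ \Big|\ Dx\leqslant c,\ x\in\{0,1\}^n\Big\}.$$

We write this problem as a system on the tree of cells. The *own variables* of a cell $Q$ are the $r$-vectors $\hat M(Q)$ and $z(Q)$, and the vector $y(Q)=\sum_{v_j\in Q}D_{\cdot j}x_j$. In Case B they also include $f(Q)$, if $Q$ contains a retained customer. The $\psi$ terms are only abbreviations. Each own variable ranges over an explicit set of $N^{O(1)}$ values. Indeed, $D$ is unary, and the logarithms of all positive rounded quantities are polynomially bounded.

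The *items* of $Q$ are the equations that define its own variables. Above level $T$, the equation for $y(Q)$ sums $y$ over the children. The root has the additional item $y\leqslant c$. A cell of level $T$ has as additional items the terms $\hat g_i$ of its retained customers. Every $x$ extends uniquely to a solution of the equations, and $x_j$ occurs only in items of the level-$T$ cell containing $v_j$.

The *interface* of $Q$ is the set of variables that occur both in an item of the subtree rooted at $Q$ and in an item outside that subtree. Write
$$\mathcal T=\begin{cases}(N\Delta)^{O(1)}\exp(O(\log^{d-1}m))&\text{in Case A,}\\ N^{O(1)}\exp(O(\log^{d-1}m))&\text{in Case B.}\end{cases}$$

LEMMA 5.1. *For every cell $Q$, one can construct in time $\mathcal T$ a list of assignments to its interface that contains the assignment induced by every $x\in\{0,1\}^n$.*

*Proof.* Let $Q$ have level $t\geqslant1$; the root has an empty interface. By (1), (2), (5) and (6), every interface variable is of one of three kinds:

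(i) $\hat M(Q)$, $y(Q)$, $z(Q^{(1)})$ or, in Case B, $f(Q^{(1)})$;

(ii) in Case A, the label of a neighbor of a proper ancestor of $Q$;

(iii) the label of a cell $R$ of level $t'\geqslant t$ that is a neighbor of the level-$t'$ cell of a retained customer $i$, where exactly one of $R$ and $u_i$ lies in $Q$.

The variables (i) have $N^{O(1)}$ joint values.

The cells in (ii) number at most $\nu T$, and their set is closed under taking parents. We enumerate their labels from the root downward. By Lemma 4.1, there are $N^{O(1)}(\tau+1)^{r\nu T}=(N\Delta)^{O(1)}$ possibilities.

In (iii), some point $v\in R$ has $|u_i-v|<2\rho_{t'}$. The segment from $u_i$ to $v$ meets the boundary $\partial Q$. Its endpoints lie in different cells of level $t$, so Lemma 3.1(b) gives $2\rho_{t'}\geqslant L_t/(144\kappa)$. Thus $R$ belongs to the set $\mathcal N$ of cells, of any level $t'\geqslant t$, that satisfy
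$$\operatorname{dist}(R,\partial Q)\leqslant2\rho_{t'},\qquad 2^{t'-t}\leqslant288\lambda\kappa.$$
The members of level $t'$ lie within distance $3\rho_{t'}$ of $\partial Q$, in a region of volume $O(L_{t'}L_t^{d-1})$. There are therefore $O(2^{(t'-t)(d-1)})$ of them. Summing over $t'$ gives $|\mathcal N|=O(\kappa^{d-1})$.

Only $O(1)$ members of $\mathcal N$ have level $t$, and every other member has its parent in $\mathcal N$. By Lemma 4.1, the labels on $\mathcal N$ have at most
$$N^{O(1)}(\tau+1)^{r|\mathcal N|}=N^{O(1)}\exp(O(\log^{d-1}m))$$
joint values, which we enumerate from the top down. Combining the three enumerations and restricting to the interface gives the list. □

LEMMA 5.2. *Problem $(\widehat{DH})$ can be solved exactly in time $\mathcal T$.*

*Proof.* Let $\pi$ be a listed assignment to the interface of $Q$. Consider the assignments to the variables in the items of the subtree of $Q$ that

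- extend $\pi$,
- satisfy the equations and inequalities of the subtree, and
- induce a listed assignment on the interface of every descendant.

Let $V(Q,\pi)$ be the largest sum of the objective terms in the subtree over these assignments, or $-\infty$ if there are none. By Lemma 5.1, the value at the root is the optimal value of $(\widehat{DH})$.

Suppose $Q$ has level $T$. Every variable in its items is an own variable, an interface variable, or an $x_j$ with $v_j\in Q$. Process the sites of $Q$ in their fixed order, recording all attainable pairs of a rounded partial mass vector and a partial sum of columns of $D$. There are $N^{O(1)}$ such pairs. This determines which pairs $(\hat M(Q),y(Q))$ are attainable. We then enumerate the own variables, check the equations, and evaluate the objective terms.

Suppose $Q$ has children. Enumerate its own variables and one listed assignment for each of its at most $3^d$ children. Keep the combinations that agree with one another and with $\pi$, and that satisfy the items of $Q$. A variable shared by a child's subtree and any item outside it belongs to that child's interface. Solutions for the children can therefore be combined freely, and $V(Q,\pi)$ is the largest sum of the children's values over the combinations kept.

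There are $N^{O(1)}$ cells, and the work per cell is polynomial in $N$ and the list lengths. Backtracking recovers an optimal $x$. □

The complete algorithm is as follows.

**Step 1.** Choose a rational $\eta\in(0,\varepsilon/15]$, and construct the hierarchies of Lemma 3.2.

**Step 2.** For each hierarchy, solve $(\widehat{DH})$ by Lemma 5.2. If it is infeasible, so is (DH); stop.

**Step 3.** Return the solution with the largest value found in Step 2.

THEOREM 5.3. *Fix $d\geqslant2$, $r$, $k$, $\beta$ and $\varepsilon\in(0,1)$. Given a feasible instance of (DH), the algorithm returns a feasible solution whose value is at least $1-\varepsilon$ times the optimum. Its running time is*
$$(N\Delta)^{O(1)}\exp(O(\log^{d-1}m)).$$
*If the number of distinct decay functions is bounded by a constant, the running time is $N^{O(1)}\exp(O(\log^{d-1}m))$. For $d=2$, these bounds are $(N\Delta)^{O(1)}$ and $N^{O(1)}$, respectively.*

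*Proof.* Let $x^*$ be optimal. Apply Lemma 3.2 to the numbers $g_i(x^*)$. By (7), one of the problems in Step 2 has value at least $(1+\eta)^{-6}(1-3\eta)F(x^*)$. Using (7) again, together with $g_i\geqslant0$ for the discarded customers, the output $\hat x$ satisfies
$$F(\hat x)\geqslant(1+\eta)^{-12}(1-3\eta)F(x^*)\geqslant(1-15\eta)F(x^*).$$
The running time follows from Lemmas 3.2 and 5.2. □

## 6. Lower Bounds on the Running Time

ETH states that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$. We use the following known consequence. It combines the sparsification lemma [14], Dinur's PCP of quasi-linear size [7], and the reduction to bounded occurrences in [20].

THEOREM 6.1. ([7, 14, 20]). *There are constants $\gamma_0\in(0,1)$ and $B$ with the following property. Consider formulas with $q$ clauses of three literals, in which each variable occurs in at most $B$ clauses. Call a formula* far *if every assignment violates at least $\gamma_0q$ clauses. Under ETH, for no $\delta>0$ can satisfiable formulas be distinguished from far formulas in time $2^{O(q^{1-\delta})}$.*

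We first wire a formula into a grid of side about $q^{1/(d-1)}$. This produces a relative gap of about $q^{-1/(d-1)}$. We then amplify the gap by substituting the construction into itself at about $q^{1/(d-1)}$ scales.

### 6.1. ONE SCALE

A *gadget* consists of *sites* and *probes* at points of $\{0,\dots,\Lambda\}^d$. The probes occupy distinct points, none of which holds a site. Each site takes a binary value and *emits* one color, determined by the site and its value. Each probe *watches* a set of colors. A probe is *clear at radius $\rho$* if no site within distance $\rho$ emits a color that it watches.

LEMMA 6.2. *Fix $d\geqslant2$. There are constants $c_1\geqslant1$ and $\gamma_1>0$ such that, given a formula as in Theorem 6.1 and an integer $2\leqslant S\leqslant q$, one can construct in polynomial time a gadget with $6d$ colors and an integer $C\geqslant q/2$ such that:*

*(a) $\Lambda=O(Sq^{1/(d-1)})$, the numbers of sites and probes are $O(q\Lambda)$, and there are at least $C$ probes;*

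*(b) if the formula is satisfiable, some values of the sites make at least $C$ probes clear at radius $S$;*

*(c) if the formula is far, no values of the sites make more than $C-\gamma_1q$ probes clear at radius $c_1$.*

*Proof.* Let $G$ be the least power of two with $G^{d-1}\geqslant(3d+1)q/\gamma_0$. We assign to each variable and each clause a point of $\{0,\dots,G-1\}^d$.

For $e\in\{1,2,3\}$, join the point of the $e$th variable of a clause to the point of the clause by changing coordinates $1,\dots,d$ in order. The $a$th segment of this path has *class* $(e,a)$ and *belongs to* that variable. It lies on the line parallel to axis $a$ whose first $a-1$ coordinates come from the clause and whose last $d-a$ coordinates come from the variable. A segment may be a single point.

Two clauses *collide* if they have the same point, or if two of their segments have the same class, lie on the same line, and belong to different variables.

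Identify the grid with the field of order $G^d\geqslant3q$. Choose the points of the variables by a random affine map of this field, and the points of the clauses by an independent one. The points of two distinct variables and two distinct clauses are then independent and uniform. So two given clauses collide with probability at most $(3d+1)/G^{d-1}$. The expected number of colliding pairs is at most $\gamma_0q/2$.

Trying all $G^{4d}$ pairs of maps finds a placement that meets this bound. Delete one clause from each colliding pair. At least $q/2$ clauses remain. If the formula is far, every assignment violates at least $\gamma_0q/2$ of them. Segments of one class on one line now belong to a single variable.

Dilate the grid by $2Sc_0$, where $c_0$ is a large integer constant. A *node* is a point whose coordinates are multiples of $c_0$. At every node on a segment of class $\chi$, place a site of class $\chi$ that belongs to the segment's variable. Coinciding sites of one class are identified. A site of class $\chi$ and value $b$ emits the color $(\chi,b)$.

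We impose two kinds of *tests*.

- Two sites of one variable, at the same node or at nodes a distance $c_0$ apart, must have equal values.
- For each remaining clause, the sites of classes $(1,d),(2,d),(3,d)$ at its point must have values that satisfy it.

The equality tests connect all sites of a variable. Let $C$ be the number of tests.

For each test, and each assignment $(b_j)$ to its sites that passes the test, create a probe. It watches the colors $(\chi_j,1-b_j)$, where $j$ runs over the sites of the test and $\chi_j$ is the class of $j$. Place the probe within distance $c_0/3$ of one of these sites. Each node is involved in $O(1)$ tests. For large $c_0$, the probes can therefore be given distinct points with nonnegative integer coordinates that are not nodes. Each probe is within distance $c_1=2c_0$ of all sites of its test. Property (a) follows by counting nodes on the segments.

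For (b), give each site the value of its variable in a satisfying assignment. For each test, take the probe corresponding to the actual values. A color $(\chi_j,1-b_j)$ that it watches is emitted only by sites of class $\chi_j$ belonging to other variables than the one of $j$. These lie on other parallel lines of the dilated grid. Their distance from the probe is at least $2Sc_0-2c_0>S$.

For (c), note that a probe is clear at radius $c_1$ only if its assignment is the actual one. Hence a passed test has at most one clear probe, and a failed test has none. Give each variable the value of one of its sites. For each violated remaining clause, either its own test fails or an equality test of one of its variables fails. A failed test accounts for at most $B$ clauses. So at least $\gamma_1q$ tests fail, where $\gamma_1=\gamma_0/(2B)$. □

### 6.2. MANY SCALES

LEMMA 6.3. *Fix $d\geqslant2$ and $\delta\in(0,1/4]$. Let $q$ be sufficiently large, let $1\leqslant H\leqslant q$, and put $\xi=q^{-3}$. Let $C$ be given by Lemma 6.2 with $S=\lceil q^\delta\rceil$. In time $q^{O(H)}$, one can construct an instance of (DH) with $r=6d+1$, $\beta=\lceil16/\delta\rceil+1$, one constraint with $0-1$ coefficients, and $\Delta\leqslant N^{40}$. Its optimal value is*

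- *at least $C^H/(1+\xi)$ if the formula is satisfiable;*
- *at most $(1+\xi)\big[(C-\gamma_1q)^H+\xi C^H\big]$ if the formula is far.*

*For $H=1$, the instance has at most three distinct decay functions.*

*Proof.* Let $\bar u_i$ and $\bar v_j$ be the positions of the probes and sites of the gadget. There are at most $q^3$ of each. Put
$$\alpha=\lceil16/\delta\rceil,\qquad\Gamma=q^8,\qquad W=q^{18},\qquad\ell_t=W^{H+1-t}\quad(1\leqslant t\leqslant H).$$
For large $q$, we have $S^\alpha\geqslant\Gamma^2$ and $W\geqslant8\sqrt d\,\Lambda\Gamma^2$.

*The instance.* The customers are the strings $\mathbf i=(i_1,\dots,i_H)$ of probes, located at $u_{\mathbf i}=\sum_t\ell_t\bar u_{i_t}$. For each $t$ and each prefix $(i_1,\dots,i_{t-1})$, create a *copy of level $t$* of the sites of the gadget. Site $j$ of the copy is located at
$$\sum_{t'<t}\ell_{t'}\bar u_{i_{t'}}+\ell_t\bar v_j.$$
The colors are attributes. A site of level $t$ has mass $\ell_t^\alpha$ in the color that it emits, and mass zero in all other attributes.

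Each customer also has a *private site* at its own location. This site has mass 1 in an additional attribute $*$ when open, and no other mass. The single constraint allows at most $C^H$ private sites to be open. The ratios are
$$g_{\mathbf i}=\frac{\Phi_{\mathbf i*}}{1+\sum_{\text{colors }h}\Phi_{\mathbf ih}}.$$

For $s\geqslant1$, put $K_{\mathbf i*}(s)=s^{-\alpha}$ and $K_{\mathbf ih}(s)=s^{-\alpha}w_{\mathbf ih}(s)$, where
$$w_{\mathbf ih}(s)=\max\Big(\{1/\Gamma\}\cup\big\{\Gamma\min\{s/\ell_t,\ \ell_t/s\}\ \big|\ i_t\text{ watches }h\big\}\Big).$$
These functions are extended to be constant on $[0,1]$. The slope of $\log w_{\mathbf ih}$ as a function of $\log s$ lies in $[-1,1]$. Hence they are decay functions with exponent $\alpha+1$. Also, $w_{\mathbf ih}\leqslant\Gamma$.

The instance has size $q^{O(H)}$. Since $N\geqslant(q/2)^H$ and $\Delta\leqslant q^{20H}$, we have $\Delta\leqslant N^{40}$.

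*Distances.* In the position of any customer or site, the terms of levels greater than $t$ sum to a vector of norm at most $2\sqrt d\,\Lambda\ell_t/W\leqslant\ell_t/4$. This has two consequences for a customer $\mathbf i$.

(D1) Site $j$ of the copy with prefix $(i_1,\dots,i_{t-1})$ is at a distance between $\frac12\ell_t|\bar u_{i_t}-\bar v_j|$ and $2\ell_t|\bar u_{i_t}-\bar v_j|$.

(D2) A customer or copy whose string first differs from $\mathbf i$ in position $t$ is at distance at least $\ell_t/2$.

By (D2),
$$\sum_{\mathbf i'\neq\mathbf i}K_{\mathbf i*}(|u_{\mathbf i}-u_{\mathbf i'}|)\leqslant2^\alpha\sum_{e=1}^H(q^3/W^\alpha)^e\leqslant\xi.$$
The function $K_{\mathbf i*}$ is the same for all customers. Every feasible solution therefore satisfies
$$\Phi_{\mathbf i*}\leqslant1+\xi,\qquad\sum_{\mathbf i}\Phi_{\mathbf i*}\leqslant(1+\xi)C^H.\tag{8}$$

*Satisfiable formulas.* Use the values from Lemma 6.2(b) in every copy, and choose $C$ probes that are clear at radius $S$. Open the private sites of the $C^H$ strings formed from these probes. Such a string $\mathbf i$ has numerator at least 1. We bound its denominator.

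Consider a site in the level-$t$ copy of $\mathbf i$, emitting the color $h$.

- If $i_t$ watches $h$, then by (D1) the site is at distance at least $S\ell_t/2$. It contributes at most $\Gamma(2/S)^\alpha\leqslant2^\alpha/\Gamma$.
- If $i_t$ does not watch $h$, its distance $s$ lies in $[\ell_t/2,\ 2\sqrt d\,\Lambda\ell_t]$. For $t'\neq t$, we then have $\min\{s/\ell_{t'},\ell_{t'}/s\}\leqslant2\sqrt d\,\Lambda/W\leqslant\Gamma^{-2}$. So $w_{\mathbf ih}(s)=1/\Gamma$, and the site again contributes at most $2^\alpha/\Gamma$.

By (D2), the copies whose prefix first differs from $\mathbf i$ in position $t$ contribute in total at most
$$\sum_{e\geqslant1}q^{3+3e}(\ell_t/W^e)^\alpha\,\Gamma\,(2/\ell_t)^\alpha\leqslant2^{\alpha+1}q^6\Gamma/W^\alpha\leqslant1/\Gamma.$$
Summing over $t$, the denominator is at most $1+H(q^32^\alpha+1)/\Gamma\leqslant1+\xi$. This proves the first bound.

*Far formulas.* Fix a feasible solution. Call $\mathbf i$ *spared* if, for every $t$, the probe $i_t$ is clear at radius $c_1$ under the values of the copy with prefix $(i_1,\dots,i_{t-1})$. Applying Lemma 6.2(c) at each prefix shows that at most $(C-\gamma_1q)^H$ customers are spared. By (8), each has $g_{\mathbf i}\leqslant1+\xi$.

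If $\mathbf i$ is not spared, then for some $t$ a site of level $t$ emits a color watched by $i_t$, at a distance in $[\ell_t/2,\ 2c_1\ell_t]$. This site contributes at least $\Gamma/(2c_1)^{\alpha+1}\geqslant1/\xi$ to the denominator. Hence $g_{\mathbf i}\leqslant\xi\Phi_{\mathbf i*}$. Summing and using (8) gives the second bound. □

THEOREM 6.4. *Assume ETH. For every $d\geqslant2$ and $\gamma\in(0,1)$ there is a constant $\beta$ such that the following holds for (DH) with $r=6d+1$, one constraint with $0-1$ coefficients, and $\Delta\leqslant N^{40}$.*

*(a) If $d\geqslant3$, no algorithm with running time $\exp(O(\log^{d-1-\gamma}N))$ always returns a feasible solution of value at least $1/\log N$ times the optimum.*

*(b) If $d=2$, no algorithm returns a $(1-\varepsilon)$-optimal solution for every $\varepsilon\in(0,1)$ in time $N^{O(1/\varepsilon^{1-\gamma})}$. This holds even with three distinct decay functions.*

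*Proof.* (a) Choose $\delta\in(0,1/4]$ such that
$$\Big(\delta+\frac1{d-1}\Big)(d-1-\gamma)<1.\tag{9}$$
Apply Lemma 6.3 with $H=\lceil3C\ln q/(\gamma_1q)\rceil$. By Lemma 6.2(a), $H=O(q^{\delta+1/(d-1)}\log q)$. Thus
$$\log N=O(q^{\delta+1/(d-1)}\log^2q),$$
and both $H$ and $\log N$ are at most $q$ for large $q$.

The choice of $H$ gives $(1-\gamma_1q/C)^H\leqslant\xi$. So a far formula has optimal value at most $3q^{-3}C^H$, while a satisfiable one has optimal value at least $C^H/2$. Evaluating the output of the supposed algorithm within a factor of two distinguishes the two cases. Since $d-1-\gamma>1$, its running time bound also covers the construction and the evaluation. By (9), the total time is $2^{O(q^{1-\delta'})}$ for some $\delta'>0$. This contradicts Theorem 6.1.

(b) Choose $\delta\in(0,1/4]$ with $(1+\delta)(1-\gamma)<1$, and take $H=1$. Then $N=q^{O(1)}$ and $C=O(q^{2+\delta})$. The ratio of the two bounds in Lemma 6.3 is
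$$(1+\xi)^2(1-\gamma_1q/C+\xi)=1-\Omega(q^{-1-\delta}).$$
A suitable $\varepsilon=\Theta(q^{-1-\delta})$ therefore separates the two cases, in time $\exp(O(q^{(1+\delta)(1-\gamma)}\log q))$. This again contradicts Theorem 6.1. □

Thus, under ETH, the class with polynomial spread has a polynomial-time approximation scheme for all fixed $r$, $k$ and $\beta$ exactly when $d\leqslant2$. In the plane, the scheme cannot be made fully polynomial for the whole class.

## 7. $p$-Choice Facility Location

Let $\omega_i\geqslant0$ be the demand of customer $i$, let $w_j\geqslant0$ be the weight of site $j$, and let $U_{ij}>0$ be the utility of site $j$ to customer $i$. For $1\leqslant p\leqslant n$, consider

$$(P)\qquad\max\Big\{\sum_{i=1}^m\omega_i\frac{\sum_jw_jU_{ij}x_j}{U_{i0}+\sum_jU_{ij}x_j}\ \Big|\ \sum_jx_j=p,\ x\in\{0,1\}^n\Big\}.$$

The model of [22] has $U_{i0}=0$. A positive $U_{i0}$ represents competitors.

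COROLLARY 7.1. *Let the customers and sites lie in the plane, and let $A_j>0$ be arbitrary attractiveness values. Problem (P) has a deterministic polynomial-time approximation scheme in each of the following cases:*

*(a) $U_{ij}=A_j|u_i-v_j|^{-\alpha}$ for a fixed rational $\alpha\geqslant0$, and no customer coincides with a site;*

*(b) $U_{ij}=A_jK_i(|u_i-v_j|)$, where the $K_i$ are decay functions with a fixed exponent $\beta$ and $\Delta$ is polynomially bounded.*

*The demands, the weights, the values $U_{i0}\geqslant0$, and the numbers $m$, $n$ and $p$ are unrestricted.*

*Proof.* Use two attributes, with $\mu_{j1}(1)=w_jA_j$, $\mu_{j2}(1)=A_j$ and $\mu_{j1}(0)=\mu_{j2}(0)=0$. Write the cardinality constraint as two inequalities. In case (b), the first time bound of Theorem 5.3 applies. In case (a), translate and rescale so that the coordinates are nonnegative and all distances between customers and sites are at least 1. There is then a single decay function, a multiple of $\max\{1,s\}^{-\alpha}$, and the second time bound applies. □

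REMARK 7.2. Without the bound on $\Delta$, case (b) would contain every instance of (P). Given positive utilities, choose $W\geqslant\max\{2,\ \max U_{ij}/\min U_{ij}\}$. Put all customers at the origin of a line, and put site $j$ at $W^j$ with $A_j=W^j$. Set $K_i(W^j)=U_{ij}/W^j$, interpolate by power functions, and extend by constants. Consecutive values of $K_i$ have ratio in $[1,W^2]$, so $K_i$ is a decay function with exponent 2.

REMARK 7.3. The degree of the polynomial in Theorem 5.3 grows with $\beta$ and $1/\varepsilon$, and we make no claim of practical efficiency. For (P) itself in dimension $d\geqslant3$, under the remaining assumptions of Corollary 7.1, Theorem 5.3 gives a quasi-polynomial scheme. Theorem 6.4 does not apply to (P), and we leave open whether a polynomial scheme exists there.
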